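\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lplus}{\Lambda_{+}}
\newcommand{\lpp}{\Lambda_{++}}
\newcommand{\tr}{\operatorname{tr}}

\title{Monomials, scaled Jordan frames, and a short proof of minimality in hyperbolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $(\V,p,e)$ be a hyperbolic system of degree $n$ with hyperbolicity cone $\lplus$. Gowda, Jeong, and Shukla \cite{GJS} proved that if some interior point of $\lplus$ is a sum of rank-one elements of $\lplus$, then $p$ is a minimal polynomial, and so is its derivative polynomial $p'$ when $n\geq 2$. We give a short proof that quotes only G{\aa}rding's basic theorem on hyperbolicity cones. On the span of $n$ suitably chosen summands, $p$ is a multiple of the monomial $t_1t_2\cdots t_n$. Any polynomial inducing the same cone must vanish on the $n$ coordinate hyperplanes of this span, and so has degree at least $n$. The same monomial shows, without the Lax conjecture, that a Jordan frame is orthonormal and spans a copy of $\R^n$.
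\end{abstract}

\section{Introduction}

Different hyperbolic polynomials can have the same hyperbolicity cone: both $x_1x_2$ and $x_1^2x_2$ give the nonnegative quadrant. This article concerns a criterion of Gowda, Jeong, and Shukla \cite{GJS} for a polynomial to have the least degree possible for its cone. We first recall the setting.

Let $\V$ be a real vector space of finite dimension, $e\in\V$, and $p$ a real homogeneous polynomial of degree $n\geq 1$ on $\V$ with $p(e)\neq 0$. Suppose that, for every $x\in\V$, all roots of $t\mapsto p(te-x)$ are real. Then $p$ is \emph{hyperbolic in the direction $e$}, and $(\V,p,e)$ is a \emph{hyperbolic system of degree $n$}. The roots $\lambda_1(x)\geq\cdots\geq\lambda_n(x)$ are the \emph{eigenvalues} of $x$. They form the vector $\lambda(x)$, and the number of nonzero ones is the \emph{rank} of $x$. The \emph{hyperbolicity cone} and the \emph{derivative polynomial} are
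\[
\lplus=\lplus(p,e):=\{x\in\V:\lambda(x)\geq 0\},\qquad p'(x):=\frac{d}{dt}\,p(x+te)\Big|_{t=0}.
\]
We call $p$ \emph{minimal} if $\deg q\geq n$ whenever $q$ is hyperbolic in the direction $e$ and $\lplus(q,e)=\lplus(p,e)$.

Ito and Louren\c{c}o \cite[Proposition 3.5]{IL} used chains of faces to prove minimality when $\lplus$ is an \emph{ROG-cone}, that is, a pointed cone whose extreme rays are all spanned by rank-one elements. Gowda, Jeong, and Shukla \cite[Theorem 3.12]{GJS} showed that it is enough to have a \emph{scaled Jordan frame}: finitely many rank-one elements of $\lplus$ that add up to an interior point. Under this hypothesis $p$ is minimal and, for $n\geq2$, $p'$ is minimal and has a strictly larger cone.

Their proof passes to a new direction and compares traces relative to $p$ with traces relative to a minimal polynomial. The comparison rests on a result from real algebraic geometry, due to Helton and Vinnikov \cite[Lemma 2.1]{HV}, by which the minimal polynomial divides $p$. Besides G{\aa}rding's theorem, the proof also calls on the independence of rank from the direction \cite[Proposition 22]{Renegar}, the description of $\lplus\cap(-\lplus)$ by eigenvalues, and the equality case of interlacing. The proof given here keeps G{\aa}rding's theorem and cites none of these four results. The divisibility lemma is avoided altogether, and the one fact about rank that we need comes from a one-line estimate.

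The argument closest to ours is that of Hildebrand \cite[Lemma 3.6]{Hildebrand}, who credits Blekherman for the generality of that lemma. For a spectrahedral cone containing $n$ matrices $x_ix_i^T$, where the $x_i$ form a basis of $\R^n$, he diagonalizes these matrices simultaneously and reads off the degree bound from the resulting orthant. We borrow the idea of restricting to an orthant. A general hyperbolic system has no matrices to diagonalize, and we find the orthant by selecting a monomial instead. This is possible because $p$ is affine along rank-one directions. That fact is known \cite[proof of Lemma 3.4]{Branden} and underlies the theory of hyperbolic matroids, where our monomial corresponds to a basis \cite[proof of Proposition 3.1]{AB}; we prove it from scratch.

In summary, we show that
\begin{itemize}
\item $p$ restricts to a nonzero multiple of $t_1t_2\cdots t_n$ on the span of some $n$ members of any scaled Jordan frame;
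\item this gives the minimality theorem of \cite{GJS} in full, with no pointedness assumption (Theorem \ref{main});
\item it also gives the structure of a Jordan frame (Theorem \ref{frame}), which \cite{GJS} derives from the solution of the Lax conjecture \cite{HV,LPR}.
\end{itemize}
The majorization results of \cite{GJS} are not revisited here.

\section{Preliminaries}

Throughout, $(\V,p,e)$ is a hyperbolic system of degree $n$. Since $p$ and $-p$ give the same eigenvalues, we assume that $p(e)>0$. We write $\one$ for a vector of ones and $r^\downarrow$ for the decreasing rearrangement of $r\in\R^n$. By homogeneity,
\begin{equation}\label{factor}
p(se+tx)=p(e)\prod_{i=1}^n\big(s+t\lambda_i(x)\big)\qquad(x\in\V,\ s,t\in\R).
\end{equation}
In particular, the eigenvalues of $se+tx$ are the numbers $s+t\lambda_i(x)$.

The set $\lpp:=\{x:\lambda(x)>0\}$ contains $e$ and is the interior of $\lplus$. Indeed, it is open by the continuity of roots, and if $\lambda_n(x)=0$, then $x-\varepsilon e\notin\lplus$ for all $\varepsilon>0$. As $p(x)=p(e)\prod_i\lambda_i(x)$, we get
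\begin{equation}\label{zeros}
p(x)=0\iff x\text{ is a boundary point of }\lplus\qquad(x\in\lplus).
\end{equation}
Thus \emph{polynomials that induce the same cone have the same zeros on it}.

The following classical theorem is the only result on hyperbolic polynomials that we quote.

\begin{proposition}\label{garding}
\textup{(G{\aa}rding \cite{Garding}; see also \cite[Theorems 2 and 3]{Renegar})}
The set $\lplus$ is a convex cone. For every $d\in\lpp$, the polynomial $p$ is hyperbolic in the direction $d$, and $\lplus(p,d)=\lplus$.
\end{proposition}

A familiar consequence is that $p$ increases along the cone:
\begin{equation}\label{monotone}
0\leq p(x)\leq p(x+y)\qquad(x,y\in\lplus).
\end{equation}
To see this for $x\in\lpp$, apply \eqref{factor} in the system $(\V,p,x)$. It gives $p(x+y)=p(x)\prod_i(1+\mu_i)$, where the eigenvalues $\mu_i$ of $y$ in that system are nonnegative. For general $x\in\lplus$, replace $x$ by $x+\varepsilon e$ and let $\varepsilon\downarrow0$.

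\section{Rank-one elements and minimal polynomials}

We start with the fact about rank mentioned in the Introduction.

\begin{proposition}\label{affine}
If $c\in\lplus$ has rank one, then for every $x\in\V$ the polynomial $t\mapsto p(x+tc)$ has degree at most one.
\end{proposition}

\begin{proof}
Let $\alpha$ be the nonzero eigenvalue of $c$. First take $x\in\lplus$ and put $s:=\lambda_1(x)$, so that $se-x\in\lplus$. By \eqref{monotone} and \eqref{factor},
\[
0\leq p(x+tc)\leq p(se+tc)=p(e)\,s^{n-1}(s+\alpha t)\qquad(t\geq0).
\]
Hence the coefficients of $t^2,t^3,\ldots$ in $p(x+tc)$ are zero. These coefficients are polynomials in $x$, and $\lplus$ has nonempty interior, so they are zero for all $x\in\V$.
\end{proof}

We can now prove \cite[Theorem 3.12]{GJS}. We write $\lplus'$ for $\lplus(p',e)$.

\begin{theorem}\label{main}
\textup{(The minimality theorem)}
Let $(\V,p,e)$ be a hyperbolic system of degree $n$, and let $c_1,\ldots,c_k\in\lplus$ be rank-one elements with $c_1+\cdots+c_k\in\lpp$. Then $p$ is minimal. If $n\geq2$, then $p'$ is minimal as well, and $\lplus\subsetneq\lplus'$.
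\end{theorem}

\begin{proof}
The polynomial $p(t_1c_1+\cdots+t_kc_k)$ is nonzero at $t=\one$ and homogeneous of degree $n$. By Proposition \ref{affine}, it has degree at most one in each $t_i$. So each of its monomials is a product of $n$ distinct variables. Renumber the $c_i$ so that $t_1\cdots t_n$ occurs, with coefficient $\kappa\neq0$. Setting the remaining variables to zero removes every other monomial:
\begin{equation}\label{monomial}
p(t_1c_1+\cdots+t_nc_n)=\kappa\,t_1t_2\cdots t_n\qquad(t\in\R^n).
\end{equation}

Let $q$ be hyperbolic in the direction $e$ with cone $\lplus$, and put $Q(t):=q(t_1c_1+\cdots+t_nc_n)$. For $t\geq0$, the point $t_1c_1+\cdots+t_nc_n$ lies in $\lplus$, where $p$ and $q$ have the same zeros by \eqref{zeros}. Hence
\[
Q(t)=0\iff t_1t_2\cdots t_n=0\qquad(t\geq0).
\]
Thus $Q\neq0$, while the restriction of $Q$ to each hyperplane $t_i=0$ vanishes on an orthant, and therefore identically. Every monomial of $Q$ then contains every $t_i$. So $\deg q\geq n$, and $p$ is minimal.

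Now let $n\geq2$. We have $p'(e)=np(e)>0$ and $p'(te-x)=\frac{d}{dt}\,p(te-x)$. By Rolle's theorem, the $n-1$ roots of this derivative are real and lie in $[\lambda_n(x),\lambda_1(x)]$. So $p'$ is hyperbolic in the direction $e$ and $\lplus\subseteq\lplus'$. The inclusion is strict because $p$ is minimal and $\deg p'<n$. Finally, with $\alpha_i:=\lambda_1(c_i)>0$, differentiating $p(te-c_i)=p(e)\,t^{n-1}(t-\alpha_i)$ gives
\[
p'(te-c_i)=p(e)\,t^{n-2}\big(nt-(n-1)\alpha_i\big).
\]
So $c_1,\ldots,c_k$ have rank one in $(\V,p',e)$. They lie in $\lplus'$ and their sum lies in its interior, so the first part shows that $p'$ is minimal.
\end{proof}

\begin{remark}
The proof uses nothing about $q$ except its zeros on $\lplus$. Thus every polynomial, hyperbolic or not, that vanishes on the boundary of $\lplus$ and nowhere in its interior has degree at least $n$.
\end{remark}

\begin{example}
On $\R^4$ with $e=\one$, let $p$ be the derivative polynomial of $x_1x_2x_3x_4$, that is, the elementary symmetric polynomial of degree $3$. The four coordinate vectors form a scaled Jordan frame, and \eqref{monomial} reads $p(t_1,t_2,t_3,0)=t_1t_2t_3$. Any $q$ with the same cone restricts on $x_4=0$ to a nonzero polynomial divisible by $t_1t_2t_3$.
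\end{example}

\section{Scaled Jordan frames and Jordan frames}

The proof of the minimality theorem is complete. This section records what else the argument gives.

\begin{definition}
\textup{\cite{GJS}} Elements $c_1,\ldots,c_k$ form a \emph{Jordan frame} in $(\V,p,e)$ if their sum is $e$ and $\lambda(c_i)=(1,0,\ldots,0)^T$ for every $i$.
\end{definition}

\subsection{Consequences for a scaled Jordan frame}

Item $(a)$ below is contained in \cite[Theorem 4.4]{GJS}. Item $(b)$ refines the bound $k\geq n$ of \cite[Theorem 4.2]{GJS}.

\begin{corollary}
Let $c_1,\ldots,c_k$ be a scaled Jordan frame in $(\V,p,e)$. Then:
\begin{itemize}
\item[$(a)$] The successive derivative polynomials $p,p',\ldots,p^{(n-1)}$ are all minimal.
\item[$(b)$] Some $n$ of the $c_i$ have a sum $d\in\lpp$ and form a Jordan frame in $(\V,p,d)$.
\end{itemize}
\end{corollary}

\begin{proof}
$(a)$ For $n\geq2$, we saw that the $c_i$ remain a scaled Jordan frame for $p'$, so Theorem \ref{main} can be applied repeatedly.

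$(b)$ Number the $c_i$ as in \eqref{monomial} and let $d:=c_1+\cdots+c_n\in\lplus$. Then $p(d)=\kappa\neq0$, so $d\in\lpp$. Also, $p(td-c_i)=\kappa\,t^{n-1}(t-1)$ for $i\leq n$.
\end{proof}

\begin{remark}
In a pointed closed convex cone, every point is a finite sum of points on extreme rays. Applied to $e$, this produces a scaled Jordan frame in any ROG-cone. As observed in \cite{GJS}, the result of Ito and Louren\c{c}o is therefore a special case of $(a)$.
\end{remark}

\subsection{Consequences for a Jordan frame}

Orthonormality below refers to the semi-inner product of Bauschke, G\"uler, Lewis, and Sendov \cite{BGLS}, of which we need only the definition:
\begin{equation}\label{ip}
\langle x,y\rangle:=\tfrac14\big(\|\lambda(x+y)\|^2-\|\lambda(x-y)\|^2\big).
\end{equation}
A \emph{copy of $\R^n$} in $(\V,p,e)$ is a subspace $\W$ containing $e$, together with a linear bijection $\phi:\W\to\R^n$ such that $\lambda(x)=\phi(x)^\downarrow$ on $\W$. The following statements come from \cite[Theorems 4.14, 4.16, and 4.17]{GJS}.

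\begin{theorem}\label{frame}
\textup{(Structure of a Jordan frame)}
A Jordan frame $c_1,\ldots,c_k$ in $(\V,p,e)$ is orthonormal, has $k=n$ elements, and satisfies
\begin{equation}\label{spectrum}
\lambda(r_1c_1+\cdots+r_nc_n)=r^\downarrow\qquad(r\in\R^n).
\end{equation}
A Jordan frame exists exactly when the system contains a copy of $\R^n$.
\end{theorem}

\begin{proof}
By \eqref{factor}, the trace $\tr(x):=\sum_i\lambda_i(x)$ is the derivative of $p(e+tx)/p(e)$ at $t=0$, so it is linear in $x$. Hence $k=\sum_i\tr(c_i)=\tr(e)=n$. Now \eqref{monomial} involves the whole frame, and for $x=\sum_ir_ic_i$ it gives
\[
p(te-x)=p\Big(\sum_{i=1}^n(t-r_i)c_i\Big)=\kappa\prod_{i=1}^n(t-r_i).
\]
This is \eqref{spectrum}. If also $y=\sum_is_ic_i$, then \eqref{ip} becomes
\[
\langle x,y\rangle=\tfrac14\big(\|r+s\|^2-\|r-s\|^2\big)=\sum_{i=1}^n r_is_i,
\]
so the frame is orthonormal. By \eqref{spectrum}, the map $r\mapsto\sum_ir_ic_i$ is injective, and its image is a copy of $\R^n$. Conversely, given a copy $(\W,\phi)$, we have $\phi(e)=\one$, and the preimages of the coordinate vectors form a Jordan frame.
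\end{proof}

\end{document}
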